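\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newenvironment{Proof}
{\par\noindent{\bf Proof.}}
{\hfill$\scriptstyle\blacksquare$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem*{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newcommand{\defemph}[1]{\textbf{#1}}

\begin{document}

\title{How many times can the paradox of choice repeat?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social network game is vulnerable if offering one more product to one
player inevitably leads from some equilibrium to another one that is
strictly worse for everybody. Raskin and Nikitenkov built such a network
with three products.

The worse equilibrium survives when the offer is withdrawn, so another
offer can be made. We ask how many times in a row the same network can
suffer the paradox.

For $N$ players and three products the maximum is $2^{N/2+o(N)}$. It is
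enough to offer two products alternately to a single player, and each offer
can cost every player exactly one unit. The matching upper bound holds for
every strictly Pareto-ranked family of pure equilibria with three products.
For an arbitrary number of products we prove that there are $O(1.62^N)$
repetitions.
\end{abstract}

\section{Introduction}

A new option can harm everybody, although each player uses it only when it
pays. Braess's road network is the standard example. Such a paradox is
usually presented as a single accident. Here we ask whether a community can
be led into it over and over.

We work with the social network games of Simon and Apt \cite{SA}, where
players pay for products and benefit from acquaintances who use the same
product. Apt, Markakis and Simon \cite{AMS} asked whether one additional
product can inevitably make all players strictly worse off. They showed that
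this cannot happen with two products. Apt and Simon \cite{AS} gave an
example for players who are obliged to use a product. Raskin and Nikitenkov
\cite{RN} answered the original question with three products, using a
construction called a cascade.

Two features of their example suggest our question. The offered product is
abandoned in the end, so the damage remains after the offer is withdrawn.
Also, the damage is carried by ``emotional'' edges, which change a player's
payoff without changing his choice between products. The example itself
stops after one paradox: it leaves a player with payoff zero, and no
equilibrium can give him less. We know of no earlier work on repeating the
paradox.

We show that with $N$ players and three products the largest possible number
of repetitions is $2^{N/2+o(N)}$. For the lower bound we build a network
called a countdown. For the upper bound we show that a form of the balance
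between products used in \cite{RN} is unavoidable. Along a large part of any
very long sequence of paradoxes, some players must see both of their
products lose value at every step, whichever one they are using. This turns
the problem into a counting question of the kind studied by Katz and Tao
\cite{KT} for the Kakeya problem.

Spirits, control edges and emotional edges are taken from \cite{RN}. We also
use Berger's check digits \cite{Berger}, the handshakes of asynchronous
circuits \cite{MB}, and switches of graded resistance as in the Preisach
model of hysteresis. Counters have been built before from such switches
\cite{vH} and in monotone Boolean networks \cite{JM}. The additional
difficulty here is that the payoff of every component has to display the
value of the counter. The upper bound uses a lemma of \cite{KT} and a
counting argument of Goemans (see \cite{Radzik}).

\section{Basic definitions}

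\subsection{Social network}

\begin{Def}
A \defemph{social network} $S$ consists of a set $V$ of $N$ players, a
finite set $\Pi$ of \defemph{products}, sets $P(i)\subseteq\Pi$ of products
\defemph{available} to the players, prices $\theta(i,t)>0$, and weights
$\omega_{ij}\geqslant0$. Here $\omega_{ij}$ is the weight of the edge from
$j$ to $i$, and $\omega_{ii}=0$.
\end{Def}

An \defemph{expansion} of $S$ makes one more product available to one
player. We also say that this product is \defemph{offered} to him.

\subsection{The game on a social network}

In the game $G(S)$ every player uses one available product or refuses them
all. A \defemph{position} $s$ lists these choices. The \defemph{support} of
a product $t$ at a player $i$ is
\[
w_{i,t}(s)=\sum_{j:\ s_j=t}\omega_{ij},
\]
whether or not $t$ is available to $i$. The payoff $p_i(s)$ is
$w_{i,t}(s)-\theta(i,t)$ if $i$ uses $t$, and $0$ if he refuses.

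\begin{Def}
An \defemph{individual improvement} is a change of one player's choice that
strictly raises his payoff. A position with no such change is a
\defemph{Nash equilibrium}. An \defemph{improvement path} is a maximal
sequence of individual improvements.
\end{Def}

All logarithms are binary.

\section{Repeated paradoxes in games on social networks}

We write $s>s'$ when $p_i(s)>p_i(s')$ for all players $i$.

\begin{Def}
A \defemph{ladder} is a set of positions that is linearly ordered by $>$.
We list its positions from the best to the worst.
\end{Def}

\begin{Def}
A \defemph{descent} of length $L$ in $S$ is a ladder $s^0>s^1>\dots>s^L$ of
Nash equilibria of $G(S)$ with the following property. For each $r<L$ there
is an expansion $S_r$ of $S$ such that every improvement path in $G(S_r)$
starting at $s^r$ is finite and ends at $s^{r+1}$.
\end{Def}

Each step of a descent witnesses that $S$ is vulnerable in the strong sense
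of \cite{RN}. Every $S_r$ is an expansion of the original network, so an
offer is withdrawn before the next one is made.

\begin{Theorem}
\emph{(on three products)}
Let $D(N)$ be the greatest length of a descent in a network with $N$ players
and three products. For large $N$,
\[
2^{N/2-O(\log^2N)}\leqslant D(N)\leqslant 2^{N/2+O(\sqrt N\log N)}.
\]
The lower bound is achieved with all prices equal to $1$, by offering two
products alternately to one player, and with every payoff falling by exactly
$1$ at each step. The upper bound holds for the size of every ladder of Nash
equilibria of a network with three products.
\end{Theorem}

\begin{Theorem}
\emph{(on any number of products)}
In every network with $N$ players, a descent has length at most
$(27/4)^{N/4}\,2^{O(\sqrt N\log N)}=O(1.62^N)$. If every player of $S$ has
at most two available products, the length is at most
$2^{N/2+O(\sqrt N\log N)}$.
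\end{Theorem}

Section 4 proves the lower bound. Section 5 proves the upper bounds and can
be read independently.

\section{A countdown}

A \defemph{countdown} is a network with products A, B, C and all prices
equal to $1$. It stores an integer $g$ with $0\leqslant g<2^n$, where
$n\geqslant2$, and spends two players on each binary digit. At rest, the
payoff of every player is $g$ plus a constant. An offer starts a small
mechanism that subtracts one from $g$ and then switches itself off. We put
$d=\lceil\log(n+1)\rceil$.

\subsection{Types of players}

For each product there are two \defemph{spirits}, who have only this product
and are joined in both directions by edges of weight $2$. Every other player
gets an edge of weight at least $2$ from one spirit of each product. The
spirits start by using their products. Hence every available product always
gives a positive payoff, and nobody ever refuses.

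There is one \defemph{customer}. He has only the product A, and he will be
offered B and C.

The other players are \defemph{humans}. A human of \defemph{type}
$\alpha\beta$ has the products $\alpha$ and $\beta$. He is \defemph{off}
(state $0$) when he uses $\alpha$ and \defemph{on} (state $1$) when he uses
$\beta$. In formulas the name of a human stands for his state. His
\defemph{advantage} is the payoff of being on minus the payoff of being off.
We place the six types around a hexagon in the order
\[
\mathrm{BC},\quad\mathrm{AC},\quad\mathrm{AB},\quad
\mathrm{CB},\quad\mathrm{CA},\quad\mathrm{BA}.
\]

\subsection{Types of edges}

An edge of weight $w$ from a human $u$ to a human $v$ adds $\kappa wu$ plus
a constant to the advantage of $v$. Here $\kappa=2,1,-1,-2$ when the two
types are at distance $0,1,2,3$ on the hexagon. The edges from spirits can
add any constant to an advantage. So we can realise any affine function of
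the states whose nonzero coefficients have the signs of the corresponding
numbers~$\kappa$.

We will prescribe such a function $f_v$ for each human $v$. The
\defemph{control} edges realise $Uf_v$ for a large constant $U$. There will
also be \defemph{emotional} edges, whose weights do not depend on $U$.
Weights of parallel edges are added. The advantage of $v$ will be
\begin{equation}\label{adv}
Uf_v+\varepsilon_v,
\end{equation}
where $\varepsilon_v$ is the contribution of the emotional edges plus a
constant. We choose $U$ greater than $2|\varepsilon_v|$ for all $v$ and all
positions. Thus $v$ strictly prefers to be on if $f_v\geqslant\frac12$, and
strictly prefers to be off if $f_v\leqslant-\frac12$.

\subsection{Components of the countdown}

\subsubsection{Cells}

A \defemph{cell} $l$ is a pair of humans, $y_l$ of type BC and $z_l$ of type
AC. It \defemph{holds} the value $x_l$ if $y_l=z_l=x_l$. The control
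functions are
\begin{equation}\label{cell}
f_{y_l}=\rho_l(2z_l-2+h)+\pi_l,\qquad f_{z_l}=2y_l-2+h.
\end{equation}
Here $h$ is a human of type BC called the \defemph{holder}, $\rho_l$ is the
\defemph{resistance} of the cell, and $\pi_l$ is an integer \defemph{push}
from the gates described below. While the holder is on, $z_l$ copies $y_l$,
and $y_l$ copies $z_l$ unless an opposing push exceeds the resistance.

There are three kinds of cells. The \defemph{data cells} $l=1,\dots,n$ hold
the digits of $g=\sum_l2^{l-1}x_l$ and have resistances $\rho_l=l-\frac12$.
The \defemph{check cells} and the \defemph{scratch cells} have resistance
$\frac12$.

For each of the $d$ binary places and each digit $0$ or $1$, let $I$ be the
set of indices $l\in\{1,\dots,n\}$ having this digit in this place. The data
cells in $I$ form a \defemph{group} together with $d$ check cells of their
own. The group is \defemph{valid} if its check cells hold, in binary, the
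number of zeros among its data cells. For a valid group $\Gamma$,
\begin{equation}\label{group}
\sum_{m\in\Gamma}a^\Gamma_mx_m=|I|,
\end{equation}
where $a^\Gamma_m$ is $1$ for a data cell and is the place value for a check
cell. Let $W(x)$ be the sum of the left sides of \eqref{group} over all $2d$
groups. Every data or check cell has a positive coefficient in $W$, and
$W(x)=dn$ when all groups are valid.

\begin{Def}
In the \defemph{rest position} $s(g)$ the data cells hold the digits of $g$,
all groups are valid, and all humans outside the data and check cells are
off. The customer uses A and the spirits use their products.
\end{Def}

\subsubsection{The clock and the customer}

The \defemph{clock} is a chain of humans $u_1,\dots,u_T$ called
\defemph{ticks}. Consecutive ticks have equal or adjacent types. The tick
$u_r$ has a \defemph{test} $q_r\geqslant0$, where $q_r$ is an affine
function with integer coefficients. An \defemph{idle} tick has $q_r=0$. We
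insert idle ticks wherever we need to pass from one type to another.

Let $M$ be an integer greater than $|q|+1$, in all positions, for all tests
and for all gate conditions $q\geqslant0$ used below. Put
\[
f_{u_r}=q_r+\tfrac12+Mu_{r+1}+2M(u_{r-1}-1),\qquad u_{T+1}=0.
\]
A tick therefore prefers to be off if its predecessor is off. If its
predecessor is on, it prefers to be on exactly when its test holds or its
successor is on.

The ticks $u_1$ and $u_T$ are idle and have types AC and BA. The role of
$u_0$ is played by the customer, who counts as on when he uses an offered
product. We choose the weight of his edge to $u_1$ as if he had type AB. If
he uses C, this edge only gives $u_1$ a further reason to be on, so the same
rule applies.

The customer gets control edges of weights $U$, $U$, $3U$ from $y_1$, $u_1$,
$u_T$. We choose his edges from spirits so that the advantage of an offered
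product $t\in\{\mathrm B,\mathrm C\}$ over A has the form \eqref{adv} with
\[
f=[\,y_1\text{ uses }t\,]+\kappa u_1-3\kappa'u_T-\tfrac12 .
\]
The bracket is an indicator, and $\kappa,\kappa'\in\{1,2\}$ depend on $t$.
Our requirement on $U$ applies to these two advantages as well. So the
customer prefers $t$ exactly when $u_T$ is off and either $y_1$ uses $t$ or
$u_1$ is on.

We say that the clock is \defemph{running} if the customer is on, the ticks
that are on are $u_1,\dots,u_r$ for some $1\leqslant r<T$, and the test of
$u_r$ holds. In that case $u_{r+1}$ can move exactly when its test holds.
Neither the customer nor any other tick can move.

\subsubsection{Operations}

A \defemph{gate} is a human with a \defemph{condition} $q\geqslant0$, where
$q$ is an integer affine function of the states $z_l$ with nonnegative
coefficients at these states. It has an \defemph{opening} tick $u_a$ of its
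own type and a later \defemph{closing} tick $u_b$ of the opposite type. Its
control function is
\[
q+\tfrac12+M(u_a-u_b-1).
\]
So it prefers to be on exactly when $u_a$ is on, $u_b$ is off and its
condition holds. The holder is a gate with $q=0$. Every other gate is a
\defemph{writer} of type BC or an \defemph{eraser} of type AB. Conditions of
erasers involve only scratch cells.

A writer or an eraser acts on some cells with positive integer forces. The
push $\pi_l$ is the total force on $l$ of the writers that are on, minus
that of the erasers that are on. These signs agree with the hexagon.

An \defemph{operation} is a set of writers, or a set of erasers, whose
conditions involve none of the cells on which the set acts. It owns four
ticks, in this order:
\begin{enumerate}
\item the common opening tick of its gates;
\item a tick with a \defemph{completion test}, which bounds a nonnegative
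combination of the states $z_l$ from below (type BC) or from above
(type BA);
\item the common closing tick of its gates;
\item a tick, of the type opposite to the gates, testing that all these
gates are off.
\end{enumerate}
Different operations occupy disjoint segments of the clock.

Consider the moment when the opening tick turns on. A cell is a
\defemph{target} if it holds $0$ (for writers) or $1$ (for erasers), and the
gates with true conditions act on it with total force greater than its
resistance. The completion test is \defemph{exact} if, as long as only
targets change, it holds precisely when $z_l$ has switched in every
target~$l$.

\begin{lemma}\label{op}
\emph{(on one operation)}
Suppose that the clock is running and the opening tick of an operation has
just turned on. Suppose that every cell holds a value, the holder is the
only gate that is on, its closing tick comes after the operation, and the
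completion test is exact. Then on every improvement path the fourth tick of
the operation turns on. At that moment the clock is running, only the
targets have changed, they all hold their new values, and the holder is
again the only gate that is on.
\end{lemma}

\begin{Proof}
Gates of other operations stay off, so the conditions of our gates do not
change. Until the closing tick turns on, the gates with true conditions can
only turn on, and the others stay off. Thus the pushes grow in absolute
value and never exceed the totals in the definition of a target.

By \eqref{cell}, no cell other than a target can change. In a target, $y_l$
can switch once, then $z_l$ can follow, and neither can return. While some
target is unfinished, a gate or a player of that target can move. So the
completion test becomes true, and this happens exactly when all targets hold
their new values.

From then on no cell can move, whichever gates with true conditions are on.
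The test stays true and the clock reaches the closing tick. After this the
gates can only turn off, and the fourth tick waits until they all have done
so. Each test stays true once its tick is on, so the clock is running
throughout. Only finitely many moves are possible before the fourth tick
turns on, and until then some move is always available.
\end{Proof}

\subsection{General arrangement of the countdown}

Let $g\geqslant1$, and let $j$ be the least index with $x_j=1$. To subtract
one we must clear the data cell $j$, set the data cells $1,\dots,j-1$, and
update the check cells.

\begin{lemma}\label{circuit}
\emph{(on computing the update)}
There is a fixed sequence of $O(d^2)$ integer linear inequalities, each in
the data cells, the check cells and the truth values of earlier
inequalities, with the following property. In $s(g)$ with $g\geqslant1$,
their truth values include the binary digits of $j$, those of $j-1$, and the
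values of the check cells in $s(g-1)$.
\end{lemma}

\begin{Proof}
Any Boolean function $\psi$ of $j$ is given by one inequality
$\sum_l\pm2^{n-l}x_l\geqslant0$, with the plus sign where $\psi(l)=1$.
Indeed, the term $l=j$ outweighs all later terms. This gives the digits of
$j$ and $j-1$.

The number of zeros in a set $I$ changes by
$[j\in I]-|I\cap\{1,\dots,j-1\}|$. This is a function of $j$, so $d$
inequalities give its residue modulo $2^d$. Adding the residue to the old
check number modulo $2^d$ takes $O(d)$ conjunctions, disjunctions and
negations, each of which is one inequality. There are $2d$ groups.
\end{Proof}

After $u_1$ the clock has the opening tick of the holder and a tick of type
BC testing that the holder is on. Then come five stages. We describe their
effect when they start from the cell values of $s(g)$, $g\geqslant1$.

\begin{enumerate}
\item \emph{Computing.} For each inequality $q\geqslant0$ of
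Lemma~\ref{circuit}, in order, there is an operation with two writers. Their
conditions are $q\geqslant0$ and $-q-1\geqslant0$, read from the states
$z_l$. Each acts with force $1$ on a new scratch cell. The completion test
is $z+\bar z\geqslant1$, where $z,\bar z$ belong to these two cells.

Conditions must have nonnegative coefficients. To achieve this, replace $-z$
by $\bar z-1$ and $-\bar z$ by $z-1$ for earlier pairs of scratch cells, and
add a large multiple of $W(z)-dn$. The values do not change, because the
groups are valid throughout this stage.

\item \emph{Clearing the cell $j$.} There are $d$ erasers, one for each
place value $2^b$. Its condition is that the stored digit of $j$ in this
place is $1$, and it acts with force $2^b$ on all data cells. The total
force is $j$, so the only target is the cell $j$. The test is
$W(z)\leqslant dn-1$.

\item \emph{Clearing the checks.} One eraser with $q=0$ acts with force $1$
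on all check cells. The test is that all their states $z_l$ are zero.

\item \emph{Writing.} As in stage 2, $d$ writers act on all data cells with
total force $j-1$. In the same operation each check cell has a writer of
force $1$, whose condition is that the stored new value of this cell is $1$.
The targets are exactly the cells that must change to give the data and
check values of $s(g-1)$. The test is $W(z)\geqslant dn$.

\item \emph{Clearing the scratch cells.} This is done as in stage 3.
\end{enumerate}

All these completion tests are exact. In stage 4 this is because $W$ has
positive coefficients and equals $dn$ when all targets are set. The clock
ends with the closing tick of the holder, a tick of type CB testing that the
holder is off, and $u_T$. There are $2n+O(d^2)$ players in all.

\subsection{Emotional edges}

In the cascade of \cite{RN}, the emotional edges support the two products of
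a player almost equally at all times. We require a balance only in the rest
positions, but there it must be exact for all $2^n$ values of $g$. Put
$\gamma_v=2^{l-1}$ if $v$ belongs to the data cell $l$, and $\gamma_v=0$ for
all other players. For those other players the term $\gamma_vv$ below
means~$0$.

\begin{lemma}\label{emo}
\emph{(on emotional edges)}
Every player $v$ can be given edges of nonnegative weight from data and
check cells not containing $v$, so that for each $t\in P(v)$ their
contribution to $w_{v,t}(s(g))$ is $g-\gamma_vv$ plus a constant independent
of $g$.
\end{lemma}

\begin{Proof}
First allow negative weights. Edges of weights $\lambda$ from $y_l$ and
$\mu$ from $z_l$ contribute $(-\mu,-\lambda,\lambda+\mu)\,x_l$ plus
constants to the supports of (A, B, C). Choose a pair of products containing
$P(v)$ and use the following table.
\[
\begin{array}{c|c|c}
\text{pair}&(\lambda,\mu)&(-\mu,-\lambda,\lambda+\mu)\\ \hline
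\mathrm{A,B}&(-1,-1)&(1,1,-2)\\
\mathrm{B,C}&(-1,2)&(-2,1,1)\\
\mathrm{A,C}&(2,-1)&(1,-2,1)
\end{array}
\]
Taking these weights times $2^{l-1}$ for every data cell $l$ not containing
$v$ gives the required supports.

For each such $l$ there is a group $\Gamma$ containing $l$ but not $v$. If
$v$ is in another data cell, use a binary place where the two indices
differ. Otherwise $v$ is in at most one group, while $l$ is in $d\geqslant2$
groups. Add $2^{l-1}a^\Gamma_m$ to the weights from both players of every
cell $m\in\Gamma$. This makes the weights from the cell $l$ nonnegative. By
\eqref{group}, it changes the supports in the rest positions only by
constants.
\end{Proof}

These are the emotional edges. Their contribution to the advantage of a
human $v$ is the same in all rest positions. We choose the constant in
$\varepsilon_v$ so that $\varepsilon_v=\gamma_v$ in these positions. For the
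customer the constants are zero. We then fix $U$, the control edges and the
edges from spirits, in this order.

\subsection{Properties of the countdown}

\begin{Theorem}
\emph{(on the properties of the countdown)}
\begin{enumerate}
\item Every rest position is a Nash equilibrium.
\item For every player $v$, the difference $p_v(s(g))-g$ does not depend
on~$g$.
\item Let $g\geqslant1$, and offer the customer C if $g$ is odd and B if $g$
is even. Then every improvement path from $s(g)$ is finite and ends at
$s(g-1)$.
\end{enumerate}
\end{Theorem}

\begin{Proof}
1. At rest all ticks and gates prefer to be off, and all pushes are zero. By
\eqref{cell}, a player of a cell holding $0$ has $f_v\leqslant-1$. A player
of a cell holding $1$ has $f_v=0$, so his advantage is $\gamma_v\geqslant0$.
Nobody gains by refusing. Note that the argument for the cells uses only
that all gates are off and that the cells hold the values of a rest
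position.

2. Only data and check cells differ between rest positions. Control edges
from a player $y_l$ go to $z_l$ and possibly to the customer, who use A when
off, and $y_l$ never uses A. Control edges from a player $z_l$ of a data or
check cell go to humans of types BC and BA, and $z_l$ never uses B. So the
control edges contribute a constant to each player's payoff of being off. By
Lemma~\ref{emo} this payoff is $g-\gamma_vv$ plus a constant. A player who
is on receives in addition his advantage $\gamma_v$. For a spirit the claim
follows directly from Lemma~\ref{emo}.

3. The offered product is the one used by $y_1$, so the customer takes it.
This is the only possible move. Then $u_1$ turns on and the clock is
running. It opens the holder and waits for it to turn on, and no cell moves
meanwhile. Lemma~\ref{op} now applies to each operation in turn, and after
stage 5 the cells hold the values of $s(g-1)$. The holder is closed and
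turns off. By the note in part 1, the cells stay as they are. Then $u_T$
turns on.

Now the only possible move is the return of the customer to A. After it the
ticks turn off one by one, from $u_1$ to $u_T$. Every opening tick turns off
before its closing tick, so no gate moves. The customer stays with A while
$u_T$ is on. When $u_T$ turns off, the position is $s(g-1)$. The parity has
changed, so $y_1$ no longer uses the offered product. Hence $s(g-1)$ is an
equilibrium of the expanded network too.
\end{Proof}

Thus $s(2^n-1)>\dots>s(0)$ is a descent with $2n+O(\log^2n)$ players. To get
exactly $N$ players, add players with the single product A, an edge of
weight $2$ from an A-spirit, and emotional edges as in Lemma~\ref{emo}. This
proves the lower bound in the theorem on three products.

Note that the length of the descent does not depend on exact ties. The only
ties on our paths occur in check cells. If we take $\varepsilon_v=\frac12$
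at rest for their players, all preferences on these paths become strict, and
each player still loses at least $\frac12$ per step. The descent then
survives all sufficiently small changes of weights and prices.

\section{Upper bounds for ladders}

Payoffs in an equilibrium are nonnegative. So in a ladder of equilibria
nobody refuses, except possibly in the last position. This is the only
property of equilibria that we need for ladders.

\begin{Def}
A \defemph{$k$-ladder} is a ladder in which nobody refuses and the set of
products in use is the same set of $k$ products in all positions.
\end{Def}

We will use two facts about a $k$-ladder.
\begin{itemize}
\item[(a)] For each of the $k$ products, the set of its users determines the
position. Otherwise a user would have equal payoffs in two positions.
\item[(b)] The $k$ supports at a player $i$ have the constant sum
$\sum_j\omega_{ij}$.
\end{itemize}

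In the lemmas below $k\leqslant5$ and $N$ is large. We encode a position of
a $k$-ladder by its vector of indicators $[s_j=t]$ in $\{0,1\}^{kN}$. Each
support is a linear function of this vector.

\subsection{Two counting lemmas}

The first lemma is a weak form of Goemans' observation \cite{Radzik}. The
second applies the same idea to several linear functions.

\begin{lemma}\label{scales}
\emph{(on scales)}
For a fixed player $i$, the positive differences $p_i(s)-p_i(s')$ in a
$k$-ladder meet at most $N^2$ of the intervals $(2^{e-1},2^e]$,
$e\in\mathbb Z$.
\end{lemma}

\begin{Proof}
The differences are values of one linear function, with coefficients
$\omega_{ij}$ and $\theta(i,t)$, at vectors in $\{-1,0,1\}^{N+k}$. If they
meet more than $N^2$ intervals, we can choose $m=\lfloor N^2/2\rfloor$ of
them, each more than twice the previous one. The corresponding vectors have
distinct subset sums. So $2^m\leqslant(2m+1)^{N+k}$, which is false for
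large $N$.
\end{Proof}

\begin{lemma}\label{sums}
\emph{(on distinct sums)}
For $r=1,\dots,m$ let $T_r\subseteq\{-1,0,1\}^{kN}$, let $\varphi_r$ be a
linear function, and let $\sigma_r>0$. Suppose that the values of
$\varphi_r$ at distinct elements of $T_r$ differ by more than $2m\sigma_r$,
and that $|\varphi_r|\leqslant\sigma_r$ on all $T_q$ with $q>r$. Then
$\prod_r|T_r|\leqslant(2m+1)^{kN}$.
\end{lemma}

\begin{Proof}
Take two different tuples in $T_1\times\dots\times T_m$, and let $r$ be the
first place where they differ. Under $\varphi_r$, this place contributes
more than $2m\sigma_r$ in absolute value to the difference of their sums.
Each later place contributes at most $2\sigma_r$. So all tuples have
different sums, and these sums lie in $\{-m,\dots,m\}^{kN}$.
\end{Proof}

\subsection{Supports must fall}

The support $w_{i,t}$ decreases along the positions of a ladder in which $i$
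uses $t$. We now extend this to positions in which he may use another
product, provided that he uses $t$ often enough nearby.

A \defemph{block} is a set of at least two consecutive positions of a
ladder. A product $t$ is \defemph{popular} for $i$ in a set $J$ of positions
if $i$ uses $t$ in at least $|J|/(2kN)$ of them. A position of $J$ is
\defemph{typical} if every player uses a product popular for him. At least
half of the positions of $J$ are typical.

\begin{lemma}\label{fall}
\emph{(on falling supports)}
There is an integer $R=2^{O(\sqrt N\log N)}$ with the following property.
From any family of disjoint blocks of a $k$-ladder one can retain at least a
fraction $1/R$ of the blocks, and in each retained block $J$ a subset $J'$
with $|J'|\geqslant|J|/R$, so that the following holds for all $i$ and $t$.

If $F$ consists of positions taken from different sets $J'$, in each of
which $t$ is popular for $i$, then $w_{i,t}$ strictly decreases along some
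subset of $F$ of size at least $|F|/R$.
\end{lemma}

\begin{Proof}
Put $m=\lceil\sqrt N\rceil$ and $K=N^{5m}$. For an original block $J$, let
$\sigma_i(J)$ be the power of two $\sigma$ such that the total drop of $p_i$
within $J$ lies in $(\sigma/2,\sigma]$. By Lemma~\ref{scales} it takes at
most $N^2$ values for each $i$.

Start with all blocks and with $J'=J$. The \defemph{class} $(i,t,\sigma)$
consists of the current blocks with $\sigma_i(J)=\sigma$ and with $t$
popular for $i$ in $J'$. It is \defemph{large} if it contains at least a
fraction $N^{-4}$ of the current blocks. Its \defemph{differences} are the
vectors $s-s'$ with $s,s'\in J'$ for a block $J$ of the class.

Repeat the following step as long as possible. Find a large class
$(i,t,\sigma)$ with $K$ differences at which the values of $w_{i,t}$ are
pairwise more than $2m\sigma$ apart. Record these differences. Retain only
the blocks of this class, and in each $J'$ retain only the positions where
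$i$ uses $t$.

After this step, any two positions of one set $J'$ satisfy
\[
|w_{i,t}(s-s')|=|p_i(s)-p_i(s')|\leqslant\sigma .
\]
So if $m$ steps were made, Lemma~\ref{sums} would apply to the recorded sets
and give $N^{5N}\leqslant K^m\leqslant(2m+1)^{5N}$. This is false, so the
process stops earlier.

When it stops, discard at once all blocks that belong to a class which is
not large. There are at most $kN^3$ nonempty classes, so at least half of
the blocks remain. Altogether the number of blocks has been divided by at
most $2N^{4m}$, and their sizes by at most $(10N)^m$.

Now let $i$, $t$ and $F$ be as in the statement. Keep a fraction at least
$N^{-2}$ of $F$ whose blocks have the same value $\sigma_i(J)=\sigma$. The
class $(i,t,\sigma)$ was large when the process stopped. Hence there are
fewer than $K$ numbers such that every value of $w_{i,t}$ at its differences
is within $2m\sigma$ of one of them.

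For each remaining $s$ choose a position $\tilde s$ of the same set $J'$ in
which $i$ uses $t$. Keep a fraction at least $1/K$ of the positions $s$ for
which $w_{i,t}(s-\tilde s)$ is within $2m\sigma$ of the same number. We have
$w_{i,t}(\tilde s)=p_i(\tilde s)+\theta(i,t)$ and
$|p_i(\tilde s)-p_i(s)|\leqslant\sigma$. So for a constant $c$ all kept
positions satisfy
\[
|w_{i,t}(s)-p_i(s)-c|\leqslant(2m+1)\sigma .
\]

Finally, keep every $(8m+5)$-th of them, starting with the first. Between
two survivors lie at least $8m+4$ whole blocks, in each of which $p_i$ drops
by more than $\sigma/2$. So $p_i$ drops by more than $(4m+2)\sigma$, and
$w_{i,t}$ strictly decreases. We can take $R=(8m+5)N^2K$, which also exceeds
$2N^{4m}$ and $(10N)^m$.
\end{Proof}

\begin{lemma}\label{avoid}
\emph{(on an avoided product)}
Let $k\geqslant2$ and $R_1=8NR^7$. Every $k$-ladder $F$ has a subset of size
at least $|F|/R_1$ in which each player never uses some one of the $k$
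products.
\end{lemma}

\begin{Proof}
If $|F|\leqslant R_1$, a single position is enough. Otherwise choose $2NR^6$
disjoint blocks, each with at least $|F|/(4NR^6)$ positions.
Lemma~\ref{fall} gives at least $2NR^5$ sets $J'$.

Suppose that in each of them all $k$ products are popular for some player.
Then one player $i$ serves for at least $2R^5$ sets. Take a position from
each of these sets and apply the conclusion of Lemma~\ref{fall} once for
each product. At least two positions remain, and all $k$ supports at $i$
decrease from the first to the second. This contradicts (b).

So in some set $J'$ every player has an unpopular product. The typical
positions of this set form the required subset.
\end{Proof}

For $k=2$ such a subset has only one position. Hence a $2$-ladder has at
most $R_1=2^{O(\sqrt N\log N)}$ positions. Thus the third product is needed
even for the existence of exponentially long ladders of equilibria, whatever
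the dynamics.

\subsection{Three products}

We use the following case of Lemma 2.1 of Katz and Tao \cite{KT}. If $F$ is
a finite set and $\phi_r\colon F\to E_r$, $r=1,2,3$, are maps to finite
sets, then there are at least $|F|^4/(|E_1||E_2||E_3|)$ quadruples
$(s^0,s^1,s^2,s^3)\in F^4$ with $\phi_r(s^{r-1})=\phi_r(s^r)$ for $r=1,2,3$.

\begin{lemma}\label{three}
\emph{(on 3-ladders)}
A $3$-ladder has at most $2^{N/2+O(\sqrt N\log N)}$ positions.
\end{lemma}

\begin{Proof}
By Lemma~\ref{avoid} it is enough to bound a $3$-ladder $F$ whose players
are split into three sets $X$, $Y$, $Z$, using only the products
$\{\mathrm{A,B}\}$, $\{\mathrm{B,C}\}$, $\{\mathrm{A,C}\}$ respectively. We
may assume that $|F|\geqslant4R$. Choose at least $|F|/(8R)$ disjoint blocks
of $F$ of size $4R$ and apply Lemma~\ref{fall}.

Each set $J'$ has at least four positions, so it has two typical ones. By
(a), each product has different sets of users in these two positions. So the
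players who change between them do not all lie in one of $X,Y,Z$. Hence
there are two players, from different sets, each of whom has both his
products popular in $J'$. The same pair serves for a fraction at least
$N^{-2}$ of the sets $J'$. After renaming the products, the pair is $i\in Y$
and $i'\in Z$.

Take a position from each of these sets and apply the conclusion of
Lemma~\ref{fall} four times. We get a ladder $F^*$ with
$|F^*|\geqslant|F|/(8N^2R^6)$ along which
\[
w_{i,\mathrm B},\quad w_{i,\mathrm C},\quad
w_{i',\mathrm A},\quad w_{i',\mathrm C}
\]
strictly decrease. By (b), $w_{i',\mathrm B}$ strictly increases.

Consider two functions that depend only on the choices in $Y$:
\[
b(s)=\sum_{j\in Y:\ s_j=\mathrm B}\omega_{ij},\qquad
b'(s)=\sum_{j\in Y:\ s_j=\mathrm B}\omega_{i'j}.
\]
Put $Q(s,\tilde s)=(b(s)-b(\tilde s))(b'(s)-b'(\tilde s))$, and let
$s\ne\tilde s$ be in $F^*$. If they agree on $X$, the changes of $b$ and
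$b'$ equal those of $w_{i,\mathrm B}$ and $w_{i',\mathrm B}$. If they agree
on $Z$, these changes equal those of $-w_{i,\mathrm C}$ and
$-w_{i',\mathrm C}$. Therefore
\begin{equation}\label{signs}
Q(s,\tilde s)<0\ \text{ if they agree on }X,\qquad
Q(s,\tilde s)>0\ \text{ if they agree on }Z.
\end{equation}

Count the quadruples in $F^*$ such that $s^0,s^1$ agree on $X$, $s^1,s^2$
agree on $Y$, and $s^2,s^3$ agree on $Z$. By the lemma of Katz and Tao there
are at least
\[
\frac{|F^*|^4}{2^{|X|}\,2^{|Y|}\,2^{|Z|}}=\frac{|F^*|^4}{2^N}
\]
of them.

On the other hand, a quadruple is determined by its ends. Indeed, let
$(s^0,\tilde s^1,\tilde s^2,s^3)$ be a quadruple with the same ends. Then
$s^1,\tilde s^1$ agree on $X$, and $s^2,\tilde s^2$ agree on $Z$. Also
$Q(s^1,\tilde s^1)=Q(s^2,\tilde s^2)$, because $Q$ depends only on the
choices in $Y$. By \eqref{signs} both sides are zero, and so
$s^1=\tilde s^1$ and $s^2=\tilde s^2$.

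Thus $|F^*|^4/2^N\leqslant|F^*|^2$, that is, $|F^*|\leqslant2^{N/2}$.
\end{Proof}

We can now finish the proof of the theorem on three products.

\medskip
\begin{Proof}
Remove the last position from a ladder of equilibria and split the rest
according to the set of products in use. There are at most seven parts. A
$1$-ladder has one position, a $2$-ladder has at most $R_1$, and a
$3$-ladder is bounded by Lemma~\ref{three}. The lower bound was proved in
Section 4.
\end{Proof}

\subsection{Any number of products}

It remains to prove the second theorem of Section 3.

\medskip
\begin{Proof}
A product that nobody uses gives a negative payoff, so it is never a best
response. Each step of a descent can be made by an improvement path on which
every mover takes a best response. Hence the set of products in use can only
shrink along a descent. Without its last position, the descent therefore
splits into at most $N$ parts, each a $k$-ladder for some $k\leqslant N$.
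The parts with $k\leqslant3$ have already been bounded.

Suppose that every player has at most two available products and
$k\geqslant4$. Then one of the $k$ products is available to at most
$2N/k\leqslant N/2$ players. By (a) the part has at most $2^{N/2}$
positions. This proves the second claim.

For the first claim let $H$ be the binary entropy function. If
$k\geqslant6$, then in every position one of the $k$ products has at most
$N/6$ users. By (a) the part has at most $N2^{H(1/6)N}$ positions, and
$H(1/6)<0.66$.

If $k$ is $4$ or $5$, pass to the subset $F$ given by Lemma~\ref{avoid}. Let
$q_{i,t}$ be the probability that $i$ uses $t$ in a uniformly random
position of $F$. By (a) and subadditivity of entropy,
$\log|F|\leqslant\sum_iH(q_{i,t})$ for each of the $k$ products $t$. For
each $i$ the numbers $q_{i,t}$ sum to $1$ and one of them is zero. Averaging
over $t$ and using concavity gives
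\[
\log|F|\leqslant\frac{k-1}{k}\,H\!\left(\frac1{k-1}\right)N .
\]
The coefficient of $N$ is less than $0.65$ for $k=5$. For $k=4$ it equals
$\frac14\log\frac{27}4=0.688\ldots$, which is the largest of our exponents.
\end{Proof}

Note that we have not determined the exact growth rate when there are at
least four products and players may have three or more of them. In that case
our results place the base of the exponential between $\sqrt2=1.414\ldots$
and $(27/4)^{1/4}=1.611\ldots$

\end{document}
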